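# Error Exponents for Streaming Crowdsourced Classification with Sublinear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming Bayesian Inference for Crowdsourcing (SBIC) can run about as fast as majority voting and has much better error bounds. However, it keeps a record of every worker. We ask how much accuracy is possible with $o(N)$ bits of memory for $N$ workers. We use the one-coin model with Beta accuracies of mean above $1/2$, where each worker gives one label in each of $L$ randomly ordered shifts. Here $L$ is fixed, the average number $R$ of labels per task grows, and there are between $R^2$ and $e^{R^2}$ tasks. First, we find the optimal error exponent under round-robin sampling. It exceeds that of majority voting, and is attained with the same order of memory. Second, if tasks are chosen adaptively before the worker's name is seen, the optimal exponent is exactly that of adaptive majority voting, whereas $O(N)$ bits attain the larger exponent of Fast SBIC. Third, for policies that see the name first, we bound the exponent by an explicit constant independent of $L$.

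## 1 Introduction

Crowdsourcing systems make up for unreliable workers by collecting several labels per task. Majority voting combines these labels with one counter per task. More accurate methods also learn which workers to trust, and this requires remembering what the workers have done.

Manino, Tran-Thanh and Jennings (2019) show that such learning costs little time. Their Fast SBIC algorithm processes each label on arrival, at a speed comparable to majority voting. Assuming that its estimates converge, they derive explicit error exponents for any number of labels per worker. Its memory, however, grows with the crowd. The same is true of the streaming methods of Bonald and Combes (2016) and Yang et al. (2022).

In this paper we ask whether SBIC can be improved to match majority voting in memory as well. In the model of Section 2, where workers return in randomly ordered shifts, we make the following contributions:

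- Under round-robin sampling, we determine the best exponent achievable with $o(N)$ bits. The optimal algorithm weighs a label by what its author does *afterwards*.
- Under adaptive sampling that picks the task before seeing the worker's name, no algorithm with $o(N)$ bits beats the exponent of adaptive majority voting. The threshold is tight: $O(N)$ bits attain the exponent of Fast SBIC, with no convergence assumption.
- If the name is seen first, the exponent with $o(N)$ bits is still bounded by an explicit constant. On the synthetic crowd of Manino et al. this is about $0.047$, against $0.041$ for majority voting and $0.134$ for Fast SBIC.

Section 2 gives the model and earlier work, and Section 3 the algorithms. Section 4 states the theorems, Section 5 evaluates their constants, and Section 6 concludes. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 The one-coin model with bounded memory

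There are $M$ tasks, whose classes $y\in\{\pm1\}^M$ are uniformly random. There are $N$ workers, with independent accuracies $p_j\sim\mathrm{Beta}(\alpha,\beta)$, where $\alpha>\beta>0$. The stream consists of $L\ge2$ *shifts*. In each shift every worker arrives once, in a fresh uniformly random order. The total number of labels is $T=NL=RM$.

Worker $j$, when assigned task $i$, reports $x=\xi y_i$. The *sign* $\xi$ is $+1$ with probability $p_j$ and $-1$ otherwise. Given the accuracies all signs are independent, even if a worker meets a task twice.

An *$s$-bit algorithm* keeps a state in $\{0,1\}^s$ between arrivals. It sees each worker's name and label, and has free access to the clock, the parameters and a random seed. Computation is unrestricted. The predictions $\hat y$ are computed from the final state, and

$$\mathrm{err}=\frac1M\sum_i\mathbb P(\hat y_i\ne y_i).$$

Throughout, $\alpha,\beta,L$ are fixed, $R\to\infty$ through multiples of $L$, and $R^2\le M\le e^{R^2}$. Note that the $O(M\log R)$ bits of majority voting are $o(N)$. The letter $K$ denotes positive constants that depend only on $\alpha,\beta,L$.

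### 2.2 Sampling the data

**Uniform sampling (UNI).** Tasks are assigned in the order $1,\dots,M,1,\dots,M,\dots$

**Blind adaptive sampling.** The next task is chosen from the current state, before the worker's name is seen.

**Aware adaptive sampling.** The choice may also depend on the name.

The uniform and uncertainty sampling policies of Manino et al. consult the name only to skip tasks that the worker has already labelled. Without this check they are UNI and a blind policy respectively. An aware policy may perform the check as far as its memory allows.

### 2.3 Aggregating the data

Let $\xi_1,\dots,\xi_h$ be signs of one random worker, and let $k$ count the positive ones among $\xi_2,\dots,\xi_h$. Define

$$X_h=\xi_1\log\frac{k+\alpha}{h-1-k+\beta},\qquad \Lambda_h(\lambda)=-\log\mathbb E e^{-\lambda X_h},\tag{1}$$

and put $G_h=\mathbb EX_h$ and $C_h=\Lambda_h(1/2)$. The variable $X_h$ is the log-likelihood ratio of one label when $h-1$ others can be graded. The function $\Lambda_h$ is concave, vanishes at $0$ and $1$, is positive in between, and satisfies $\Lambda_h(\lambda)=\Lambda_h(1-\lambda)$. We also write $d=\frac{\alpha-\beta}{\alpha+\beta}$ and $w=\log\frac\alpha\beta$, so that $G_1=dw$.

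Majority voting on independent labels has exponent $C_1$, which adaptive sampling raises to $G_1$. The bounds of Manino et al. decay as $F^R$ under uniform sampling and $e^{-RG}$ under uncertainty sampling, where

$$F_{sorted}=e^{-C_L},\quad F_{fast}=\frac1L\sum_{h=1}^Le^{-C_h},\quad G_{sorted}=G_L,\quad G_{fast}=\frac1L\sum_{h=1}^LG_h.$$

The lower bounds for crowdsourcing that we know of place no limit on memory (Karger et al., 2014; Gao et al., 2016; Khetan and Oh, 2016). The closest ideas come from two other areas. In zero-rate distributed testing, the exponent is governed by what each party can check alone (Han, 1987; Shalaby and Papamarcou, 1992). Those results concern one test, whereas our algorithms may have room to store every label of many tasks. Direct-sum arguments handle many problems at once (Bar-Yossef et al., 2004; Braverman et al., 2016), and Dagan and Shamir (2018) bound the memory needed to detect correlations. These results give orders of magnitude. We need an exact exponent, with the data divided among the problems adaptively.

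## 3 The algorithms

### 3.1 Deferred voting

This algorithm is for UNI. Most tasks need nothing but a vote count. By the time a task looks doubtful, the past of its workers is lost, but their future can still be recorded.

1. For each task $i$, keep the sum $S_i$ of its labels.
2. *Flag* $i$ the first time that $|S_i|<nd-R^{2/3}$, where $n$ is its current number of labels. Save this value as $S_i^{\rm flag}$. Stop issuing flags after $Q=\lceil M/(R\log T)\rceil$ of them.
3. Record each subsequent label on a flagged task, its author, and all of that author's later labels and their tasks.
4. At the end, predict the majority on unflagged tasks. On a flagged task predict the sign of
$$wS_i^{\rm flag}+\sum x\log\frac{k+\alpha}{h-1-k+\beta}.$$
The sum is over its labels $x$ after the flag. For each of these, $h-1$ is the number of later labels by the same author, and $k$ counts those that agree with the final majority on their tasks.

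The memory used is $O(M\log R+QR\log T)=O(M\log R)$ bits.

### 3.2 Sequential voting

This blind algorithm combines Wald's sequential test with agreement counters like those of Yang et al. (2022). Fix a small $\delta>0$ and set $z=(1-\delta)G_{fast}R$. Split the tasks into $L$ groups, the $l$-th of size at most $\lceil MG_l/(LG_{fast})\rceil$. Each worker has a counter $k$, initially zero.

In shift $l$, test the tasks of group $l$ one at a time. A test adds $x\log\frac{k+\alpha}{l-1-k+\beta}$ to a score until the score leaves $(-z,z)$. It then predicts the sign of the score, and increments the counters of the participants who agreed with it. Once the group is finished, keep retesting one task, only to update the counters. A test still running at the end of a shift is dropped. This takes $O(N)$ bits.

The *unweighted* variant gives every label weight $w$, replaces $G_l$ and $G_{fast}$ by $G_1$, and keeps no counters. It is an adaptive majority vote and takes $O(M)$ bits.

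## 4 Theoretical analysis

A worker who arrives a fraction $u$ of the way through the stream has $h(u)=L-\lfloor Lu\rfloor$ labels left, including the current one. Define

$$f(\tau,\lambda)=\lambda\tau G_1+\int_\tau^1\Lambda_{h(u)}(\lambda)\,du,\qquad E^*=\min_{0\le\tau\le1}\ \max_{0\le\lambda\le1}f(\tau,\lambda).$$

All three theorems are in the setting of Section 2.1.

**Theorem 1.** *Under UNI, every algorithm with $o(N)$ bits has*
$$\mathrm{err}\ge\exp(-RE^*-o(R)).$$
*Deferred voting uses $O(M\log R)$ bits and has $\mathrm{err}\le\exp(-RE^*+o(R))$.*

The formula describes a task whose votes look ordinary until time $\tau$. The algorithm cannot afford to follow ordinary tasks, so this period contributes only a vote count. Afterwards each label can be weighted, but only by its author's future.

The value $E^*$ is easy to compare with the known exponents. We have $e^{-C_h}=\mathbb E\,2\sqrt{\bar p(1-\bar p)}$, where $\bar p$ is the posterior mean accuracy after $h-1$ graded labels. Jensen's inequality gives

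$$C_1<C_2\le\dots\le C_L\le-\log\mathbb E\,2\sqrt{p(1-p)},\qquad C_1<G_1/2.$$

Taking $\lambda=1/2$ shows that $E^*>C_1$. If $G_1\ge2C_L$, it also shows that $\tau=0$ is optimal, so $E^*=\frac1L\sum_hC_h\ge-\log F_{fast}$. For such crowds, the uniform-sampling bound of Fast SBIC is attainable with the memory of majority voting. An example is $\mathrm{Beta}(6,2)$, for every $L$.

Adaptive sampling behaves differently.

**Theorem 2.** *Every blind adaptive algorithm with $s\le N$ bits has*
$$\mathrm{err}\ge\exp\Big(-R\big(G_1+K(s/N)^{1/4}\big)-o(R)\Big).$$
*With $\delta\to0$ slowly enough, unweighted sequential voting has $\mathrm{err}\le e^{-RG_1+o(R)}$ using $O(M)$ bits, and sequential voting has $\mathrm{err}\le e^{-RG_{fast}+o(R)}$ using $O(N)$ bits.*

Since $G_{fast}>G_1$, a blind algorithm needs $\Theta(N)$ bits to improve on the exponent of majority voting. Intuitively, the dominant errors now come from tasks that look ordinary until the end, so flagging does not help.

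**Theorem 3.** *Every aware adaptive algorithm with $o(N)$ bits, even one told the whole arrival order in advance, has $\mathrm{err}\ge\exp(-RG^\sharp-o(R))$, where*
$$G^\sharp=\sup_{\theta\in\mathbb R}\Big\{\frac{\alpha\theta}{\alpha+\beta}-\mathbb E\log\big(p+(1-p)e^\theta\big)\Big\},\qquad p\sim\mathrm{Beta}(\alpha,\beta).$$

## 5 Numerical comparison

The table evaluates the exponents for $\mathrm{Beta}(4,3)$ and $L=10$, the synthetic crowd of Manino et al. The entries are rounded values of the formulas above.

| Sampling | Majority voting | Optimum with $o(N)$ bits | Fast SBIC bound | Sorted SBIC bound |
|---|---|---|---|---|
| UNI | 0.010 | 0.024 | 0.033 | 0.048 |
| Blind adaptive | 0.041 | 0.041 | 0.134 | 0.193 |

For aware policies, $G^\sharp\approx0.047$. Thus an adaptive algorithm with sublinear memory asymptotically needs more than $2.8$ times as many labels as sequential voting to reach the same error.

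## 6 Conclusions

When workers return in random shifts, sublinear memory retains part of the advantage of SBIC under round-robin sampling, and none of it under blind adaptive sampling. Some interleaving is necessary for this conclusion, since a worker who gives all their labels consecutively can be forgotten at once. Two questions remain open: the exact exponent for aware policies, and the trade-off when $s/N$ is a small constant.

## Appendix A - proofs

A probability is *negligible* if it is $e^{-\omega(R)}$, uniformly in the task, the classes and the seed. We use Pinsker's inequality and the variational inequality

$$\mathbb E_\mu\varphi\le \mathrm{KL}(\mu\|P)+\log\mathbb E_Pe^\varphi.\tag{2}$$

The $L$-point Gauss quadrature $\nu$ of the Beta law is a probability measure on $L$ points of $(0,1)$. It has the same moments up to degree $2L-1$, and $\mathbb E_\nu\varphi\le\mathbb E_{\rm Beta}\varphi$ for smooth $\varphi$ with $\varphi^{(2L)}\ge0$ on $[0,1]$ (Davis and Rabinowitz, 1984). The law of the stream depends only on the first $L$ moments. **In all lower bounds we therefore draw the accuracies from $\nu$**, so that they lie in $[1/K,1-1/K]$.

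Write $y^i$ for $y$ with entry $i$ negated, and $p^{j\leftarrow a}$ for $p$ with entry $j$ replaced by $a$. Put

$$r=\lceil R\sqrt M\rceil,\qquad\varepsilon=(s+M+r)/N=s/N+o(1).$$

We assume $s\le N$. In the three lemmas, $y$ and the seed are fixed.

### A.1 Sensitivity to one worker

Call $g$ a *likelihood* if $g(p)=\mathbb E[\phi\mid p]$ for some nonzero function $\phi$ of the $N\times L$ array of signs, with values in $[0,1]$. Define

$$\Delta_j(g)=\max_{a,a'\in\operatorname{supp}\nu}\log\frac{g(p^{j\leftarrow a})}{g(p^{j\leftarrow a'})}.$$

This does not depend on $p_j$. The next lemma is a variant of Chang's inequality, and follows the entropy proof of Impagliazzo, Moore and Russell (2014).

**Lemma 1.** *At every $p$, we have $\Delta_j(g)\le K$ and $\sum_j\Delta_j(g)^2\le K\log(1/g(p))$.*

*Proof.* Let $P_a$ be the law of one worker's signs at accuracy $a$. Let $\mu=\phi\prod_jP_{p_j}/g(p)$, with marginal $\mu_j$ on worker $j$. Since the reference measure is a product,

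$$\sum_j\mathrm{KL}(\mu_j\|P_{p_j})\le\mathrm{KL}\Big(\mu\,\Big\|\prod_jP_{p_j}\Big)\le\log\frac1{g(p)}.$$

Also $g(p^{j\leftarrow a})/g(p)=\mathbb E_{\mu_j}[P_a/P_{p_j}]$. The integrand lies in $[1/K,K]$ and has mean one under $P_{p_j}$. Hence $\Delta_j(g)\le K\,\mathrm{TV}(\mu_j,P_{p_j})$, and Pinsker's inequality finishes the proof. ∎

### A.2 A direct sum with the exact constant

Fix $t_0\le T$. The *blocks* are the shifts, cut off at time $t_0$. We condition on the set of workers in the last block, which is independent of $p$. The *message* $Y$ of a block consists of the state at its end and the set of tasks that received more than $r$ labels in it. Let $V$ consist of $p$ and all the messages.

Let $P$ be the law of the run. Let $P^i$ be its law when the first $r$ labels on task $i$ in each block are negated.

**Lemma 2.** *For a blind policy, including UNI,*
$$\sum_i\mathrm{KL}(P_V\|P^i_V)\le t_0G_1+KN\varepsilon^{1/4}.$$
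*For an aware policy and any fixed order within the shifts, the same holds with $G^\sharp$ in place of $G_1$.*

*Proof.* **Reduction to single steps.** Consider a block of length $n$. At step $t$, let $J$ be the worker, and let $\xi$ be the observed label times the class of its task under $y$. Let $H_t$ consist of the starting state and the first $t$ pairs $(J,\xi)$. At the realised values, define

$$g=P(\text{starting state}\mid p),\qquad q_t=P(Y\mid H_t,p),\qquad q^i_t=P^i(Y\mid H_t,p).$$

As functions of $p$, these are likelihoods. Neither $q_t$ nor $q_t^i$ depends on the accuracy of the worker at step $t$, who does not return in the block. Unmarked expectations below are under $P$. Entropy bounds give $\mathbb E\log(1/g)\le s$ and $\mathbb E\log(1/q_t)\le s+M$. Since at most $r$ labels are negated, $q_t^i\ge e^{-Kr}q_t$.

Put $u_t=\log(q^i_t/q^i_{t-1})$ and $v_t=\log(q_t/q_{t-1})$. Given $p$, the messages form a Markov chain under both laws. As $q_n=q_n^i=1$, the chain rule shows that the block contributes

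$$\mathbb E\log(q_0/q_0^i)=\sum_t\mathbb E(u_t-v_t)\tag{3}$$

to $\mathrm{KL}(P_V\|P_V^i)$.

Let $P_t$ and $P_t^i$ be the two laws of $(J,\xi)$ given $(H_{t-1},p)$. Given $\mathcal G_t=(H_{t-1},p,Y)$, its law under $P$ is $\mu_t=e^{v_t}P_t$. Write $D_t=\mathrm{KL}(\mu_t\|P_t)$. Then

$$\mathbb E[v_t\mid\mathcal G_t]=D_t,\qquad\sum_t\mathbb ED_t=\mathbb E\log\frac1{q_0}\le\varepsilon N,\qquad\mathbb E_{P_t^i}e^{u_t}=1.\tag{4}$$

Say that step $t$ is *charged to $i$* if $P^i$ negates its label. This event is determined by $H_{t-1}$, and each step is charged to at most one task. If the step is not charged to $i$, then $P_t^i=P_t$, and (2) and (4) give $\mathbb E[u_t-v_t\mid\mathcal G_t]\le0$. Since $D_t\ge0$, it remains to bound $u_t$ on charged steps.

**Blind policies.** On a charged step $P^i_t=\rho P_t$, where $\rho=((1-p_J)/p_J)^\xi$. For a fresh worker, the mean of $\rho$ given $\xi$ is $\bar\rho=e^{-w\xi}$. Let $B=\varepsilon^{-1/4}$ and $W=\min(e^{u_t},B)$. From $\log(\bar\rho W)\le\bar\rho W-1$ we get

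$$u_t\le w\xi+(u_t-\log B)_++(\rho W-1)+(\bar\rho-\rho)W.$$

We bound the conditional means of the four terms. Each conditioning includes $H_{t-1}$, and so determines whether the step is charged.

(i) Given $(H_{t-1},J,p_{-J})$, the law of $p_J$ is proportional to $\nu(a)g(p^{J\leftarrow a})$. The first term thus has mean at most $G_1+K\Delta_J(g)$.

(ii) Given $\mathcal G_t$, inequality (2) bounds the mean of the second term by $D_t+\log(1+\mathbb E_{P_t}e^{u_t}/B)$. This is at most $D_t+K/B$, by (4) and $P_t\le KP_t^i$.

(iii) By (4), $\mathbb E_{P_t}\rho W\le1$. Given $\mathcal G_t$, Pinsker's inequality therefore bounds the mean of the third term by $KB\sqrt{D_t}$.

(iv) Given $(H_t,p_{-J},Y)$, the law of $p_J$ is proportional to $\nu(a)\,\mathbb P(\xi\mid a)\,g(p^{J\leftarrow a})$, because $q_t$ does not depend on $p_J$. So the mean of $\rho$ is within $K\Delta_J(g)$ of $\bar\rho$. As $p_J$ varies, $q_t^i$ stays fixed and $W$ changes by at most $B\Delta_J(q^i_{t-1})$. The fourth term thus has mean at most $KB\big(\Delta_J(g)+\Delta_J(q^i_{t-1})\big)$.

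Under $P_t$, the worker $J$ is uniform among $n-t+1$ candidates. Pinsker's inequality, Lemma 1 and Cauchy–Schwarz give

$$\mathbb E[\Delta_J(q^i_{t-1})\mid\mathcal G_t]\le K\sqrt{D_t}+K\sqrt{\frac{\log(1/q_{t-1})+r}{n-t+1}}.\tag{5}$$

None of the resulting bounds depends on $i$, so summing over $i$ counts each step at most once. By Cauchy–Schwarz, Lemma 1 and (4),

$$\mathbb E\sum_t\Delta_{J}(g)\le KN\sqrt\varepsilon,\qquad\mathbb E\sum_t\sqrt{D_t}\le N\sqrt\varepsilon.\tag{6}$$

The last term of (5) also has expected sum at most $KN\sqrt\varepsilon$. Hence the sum of (3) over $i$ is at most

$$nG_1+KN\big(\varepsilon+1/B+B\sqrt\varepsilon\big)\le nG_1+KN\varepsilon^{1/4}.$$

There are at most $L$ blocks, which proves the first claim.

**Aware policies.** Now $J$ is deterministic. On a charged step, $u_t=u(p_J,\xi)$, where

$$u(a,\xi)=\theta\,\mathbb 1\{\xi=1\}-\log\big(a+(1-a)e^\theta\big).$$

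Here $e^\theta$ is the ratio of the values of $q_t^i$ at $\xi=1$ and $\xi=-1$, and infinite $\theta$ is read as a limit. It is determined by $(H_{t-1},p_{-J},Y)$. Note that $u\le K$.

Let $\bar u=\max(u,-A)$ for a large constant $A$. We claim that $\bar u$ has mean at most $G^\sharp$ under the law $\nu(a)\mathbb P(\xi\mid a)$. If the truncation is inactive, this follows from the quadrature inequality, since $-\log(a+(1-a)e^\theta)$ has a nonnegative $2L$-th derivative in $a$. If it is active at some $(a,\xi)$, then $\bar u(a',\xi)\le K-A$ for all $a'$. The mean is then at most $0\le G^\sharp$, provided $A$ is large enough.

Given $(H_{t-1},p_{-J},Y)$, the actual law of $(p_J,\xi)$ is proportional to

$$\nu(a)\,\mathbb P(\xi\mid a)\cdot\frac{g(p^{J\leftarrow a})}{g(p)}\cdot\frac{\mu_t(\xi)}{P_t(\xi)}.$$

It is therefore within $K(\Delta_J(g)+\sqrt{D_t})$ of the previous law in total variation. As $\bar u$ is bounded, a charged step contributes at most $G^\sharp+K(\Delta_J(g)+\sqrt{D_t})$ in expectation. Summing with (6) proves the second claim. ∎

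### A.3 Forgetting a worker's past

Consider UNI, a task $i$ and a time $t_0$. Let $\tilde P$ be the law of the following modified run. Whenever a worker is about to label task $i$ after $t_0$, their accuracy is redrawn from $\nu$, and they keep the new value. The next lemma is in the spirit of presampling in cryptography (Unruh, 2007; Coretti et al., 2018).

**Lemma 3.** *Let $s=o(N)$ and fix $\delta>0$. Every event $\mathcal E$ determined by the final state satisfies*
$$P(\mathcal E)\ge e^{-\delta R}\big(\tilde P(\mathcal E)-e^{-\omega(R)}\big).$$

*Proof.* Just before time $t$, let $\sigma$ be the state and $U$ the set of workers still to come in the shift. Under $P$, the triple $(\sigma,U,p)$ is a Markov chain and $U$ is independent of $p$. The function $g_t(p)=P(\sigma\mid U,p)$ is a likelihood.

Weight the modified run by $g_t(p^{J\leftarrow a})/g_t(p)$ at each redraw, where $a$ is the new accuracy. By induction, the weighted law of the triple is its law under $P$. Indeed, at a redraw the weighted mass of $(\sigma,U,J,p,a)$ is

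$$\nu^{\otimes N}(p)\,\nu(a)\,P(U)\,g_t(p^{J\leftarrow a})/|U|.$$

Summing over the old $p_J$ gives the $P$-mass of $(\sigma,U,J,p^{J\leftarrow a})$. Consequently

$$P(\mathcal E)\ge\tilde{\mathbb E}\Big[\mathbb 1_{\mathcal E}\exp\Big(-\sum\Delta_J(g_t)\Big)\Big],$$

where the sum is over the at most $R$ redraws. It remains to show that this sum exceeds $\delta R$ with negligible probability.

The accumulated weight is always at least $e^{-KR}$. Also $P(g_t<e^{-s-r})\le e^{-r}$, as there are $2^s$ states. Hence $\log(1/g_t)\le\varepsilon N$ at every redraw, except with $\tilde P$-probability at most $Re^{KR-r}$, which is negligible.

At most $\sqrt\varepsilon R+L$ redraws have $|U|<\sqrt\varepsilon N$, and they contribute $o(R)$. At any other redraw with $\log(1/g_t)\le\varepsilon N$, Lemma 1 bounds the mean of $\Delta_J(g_t)$ given the past by $K\varepsilon^{1/4}$. Since $\Delta_J\le K$, the sum over these redraws has moment generating function $e^{o(R)}$ at every fixed positive argument. Markov's inequality, with an arbitrarily large argument, finishes the proof. ∎

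### A.4 Proof of Theorem 1

**Lower bound.** Fix $\tau\in[0,1]$ and $\delta>0$, and let $t_0=M\lfloor\tau R\rfloor$. Under UNI no task gets more than $r$ labels, so $P^i$ is the law of the run under $y^i$.

In the modified run, draw in advance, for each redraw, the new accuracy and the signs for the current and all later shifts. Give an observer $V$, the set of workers in the last block, the labels on $i$ after $t_0$, and these later signs. Knowing $y_{-i}$, the observer can simulate the rest of the run without knowing $y_i$.

The observer's log-likelihood ratio for $y$ against $y^i$ is $Z+X$. Here $Z$ comes from $V$, and $X$ is independent of $Z$. The variable $X$ is a sum of independent copies of $X_{h((n-1)/R)}$ over $\lfloor\tau R\rfloor<n\le R$. By the Neyman–Pearson lemma,

$$\tilde P_y(\hat y_i\ne y_i)+\tilde P_{y^i}(\hat y_i=y_i)\ge\mathbb Ee^{-(Z+X)_+}.$$

Now let $i$, $y$ and the seed be random. Lemma 2 and $\mathbb Ee^{-Z}\le1$ give $\mathbb EZ_+\le\tau G_1R+o(R)$. By Markov's inequality, $Z\le(\tau G_1+\delta)R$ with probability bounded away from zero. Setting $S=\tau G_1R+X$, Lemma 3 yields

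$$\mathrm{err}\ge e^{-2\delta R-O(1)}\,\mathbb Ee^{-S_+}-e^{-\omega(R)}.$$

Let $\lambda\in[0,1]$ maximise $-\log\mathbb Ee^{-\lambda S}=Rf(\tau,\lambda)+O(1)$, and tilt the law of $S$ by $e^{-\lambda S}$. The tilted mean is zero if $0<\lambda<1$, nonpositive if $\lambda=0$, and nonnegative if $\lambda=1$. In each case the 1-Lipschitz function $x\mapsto\lambda x-x_+$ vanishes at that mean. The tilted variance is $O(R)$. Jensen's inequality gives

$$\mathbb Ee^{-S_+}=\mathbb Ee^{-\lambda S}\;\mathbb E_{\rm tilt}e^{\lambda S-S_+}\ge\exp\Big(-R\max_\lambda f(\tau,\lambda)-O(\sqrt R)\Big).$$

Choose the minimising $\tau$ and let $\delta\to0$.

**Upper bound.** Given the arrival order, take any fixed set of at most $n$ labels. Grouping them by worker and applying Hoeffding's inequality gives

$$\mathbb P\Big(\sum(\xi-d)\le-x\Big)\le e^{-x^2/(2L^2n)}.\tag{7}$$

*The flags do not run out.* Take a union bound over $Q$ tasks and their flagging times. By (7), the probability that $Q$ tasks qualify is at most $(eMR/Q)^Qe^{-QR^{1/3}/K}$. This is negligible, since $eMR/Q\le R^5$ and $Q\ge R/(3\log R)$.

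*Few labels are misgraded.* Fix $i$ and $\delta>0$. Go through the time slots of task $i$ in order. Whenever a slot belongs to a new worker, reveal that worker's other slots one by one. Call such a slot a *collision* if its task is $i$ or has already been met.

Each revealed slot is uniform among at least $N-R$ slots, so it collides with conditional probability at most $KR^2/N\le K/R$. Thus $\delta R$ collisions occur with probability at most $2^{RL}(K/R)^{\delta R}$, which is negligible.

Let $b=\lceil\sqrt R\rceil$. By (7), the probability that $b$ of the tasks met have a wrong or tied majority is at most $(RL)^be^{-bR/K}$. This is also negligible. Outside these events, at most $\delta R+b$ of the labels used to weigh the votes on $i$ are misgraded.

*The ideal score.* Define an ideal score by grading against the true classes. When a worker returns to $i$, use the signs of an independent new worker for that vote. The ideal terms for the $R$ votes are then independent.

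Let $n$ be the number of labels on $i$ when it is flagged, or $R$ if it never is. At that moment $|S_i|\ge nd-R^{2/3}-2$. So, outside the negligible events, an error implies that for some $n\le R$,

$$|A|\ge nG_1-\eta\quad\text{and}\quad A+X\le\eta,\qquad\text{where }\eta=K\delta R.$$

Here $A$ is $w$ times the sum of the first $n$ ideal signs, and $X$ is the sum of the remaining ideal terms (1). For fixed $n$, these are independent and $\mathbb Ee^{-A}=1$.

Take any $\lambda\in[0,1]$. If $A>0$, then $X\le2\eta-nG_1$, which has probability at most $e^{2\eta-Rf(n/R,\lambda)}$. If $A\le0$, the indicator of the event is at most

$$e^{\lambda(\eta-A-nG_1)+(1-\lambda)(\eta-A-X)}.$$

By the symmetry of $\Lambda_h$, this has expectation $e^{\eta-Rf(n/R,\lambda)}$. Optimise $\lambda$, sum over $n$, and let $\delta\to0$. ∎

### A.5 Proof of Theorems 2 and 3

**Lower bounds.** Apply Lemma 2 with $t_0=T$. For Theorem 3, treat the arrival order as part of the seed. Let $\mathcal E_i$ be the event that $\hat y_i=y_i$ and that $i$ gets at most $r$ labels in every block. It is determined by $V$.

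The runs under $P^i$ and under $y^i$ can be coupled to agree until $i$ exceeds this limit. Thus $P^i(\mathcal E_i)$ is at most the probability of an error on $i$ under $y^i$. Moreover, at most $T/r$ tasks exceed the limit in any run.

Averaged over $i$, $y$ and the seed, $P^i(\mathcal E_i)$ is therefore at most $\mathrm{err}$, and $P(\mathcal E_i)$ is at least $1-\mathrm{err}-R/r$. Data processing and joint convexity of KL give

$$(1-\mathrm{err}-R/r)\log\frac1{\mathrm{err}}-\log2\le R\big(G+K\varepsilon^{1/4}\big),$$

where $G$ is $G_1$ or $G^\sharp$ respectively. If $\mathrm{err}\ge1/R$ there is nothing to prove. Otherwise the first factor is $1-o(1)$, and both lower bounds follow.

**Upper bounds.** Consider sequential voting with $\delta$ fixed. Multiply each score increment by the true class of its task. Call a counter *faulty* if it differs from the worker's number of correct labels. The *ideal* increments, computed from the correct counts, are i.i.d. copies of $X_l$ within shift $l$.

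We show by induction that, except with negligible probability, each shift starts with $o(N)$ faulty counters and finishes its group. No counter is faulty at the start. A completed test uses at least $z/K$ labels, so a shift contains $O(M)$ tests. There are $e^{o(N)}$ unions of $O(M)$ intervals in a shift.

By Hoeffding's inequality, except with negligible probability, the ideal sum over every such union is within $o(N)$ of $G_l$ times its length. With $o(N)$ faulty counters, the same holds for the actual sums. This has two consequences.

- Wrongly decided tests have negative sums, and the dropped test has sum below $z=o(N)$. So together they cover $o(N)$ arrivals, and create only $o(N)$ new faulty counters.
- If group $l$ were unfinished, the sum over the shift would be at most $z+K$ times the size of the group. This is at most $(1-\delta)G_lN+o(N)$, a contradiction.

This completes the induction.

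A wrong decision requires an interval whose actual sum is at most $-z$, and whose length is therefore $n\ge z/K$. Fix such an interval and a small $\gamma>0$. Suppose the shift starts with a fraction $\zeta=o(1)$ of faulty counters. Since the order is fresh, the interval contains more than $\gamma n$ of them with probability at most $2^n\zeta^{\gamma n}$. The sum of these bounds over $n\ge z/K$ is negligible.

Otherwise the ideal sum over the interval is at most $-z+K\gamma n$. By the Chernoff bound, this has probability at most

$$\exp\big(-(1-\delta)z+n(K\gamma-\Lambda_l(1-\delta))\big),$$

which is summable in $n$ when $\gamma$ is small enough. Summing over the $T$ starting points bounds the expected number of wrong decisions. Dividing by $M$ gives

$$\mathrm{err}\le O(R)\,e^{-(1-\delta)^2G_{fast}R}+e^{-\omega(R)}.$$

Now let $\delta\to0$ slowly. The same proof covers the unweighted variant, whose increments are copies of $X_1$ and which has no counters. ∎
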